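\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sn}{\mathfrak S_n}
\newcommand{\BE}{\mathsf{BE}}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Acal}{\mathcal A}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

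\title{Spectral gap and cutoff for the labelled\\ Dyson--Ornstein--Uhlenbeck process with $0<\beta<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For inverse temperature $0<\beta<1$, the particles of the diffusion associated with the weight $\prod_{i<j}|x_i-x_j|^\beta$ on $\R^n$ pass through each other, and the Bakry--\'Emery gradient estimate fails. We determine how this diffusion, confined by a Gaussian factor, approaches equilibrium. For fixed $\beta\in(0,1)$ and $n\to\infty$,
\begin{itemize}
\item the spectral gap $\lambda_n$ is of order $1/n$;
\item from a typical starting point, the total variation distance to equilibrium at time $(\frac12\log n+s)/\lambda_n$ tends to $\erf(e^{-s}/\sqrt8)$.
\end{itemize}
Thus the labelled process has a cutoff at a time of order $n\log n$, with the same profile as independent particles, whereas the unlabelled process mixes in time $O(\log n)$.
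\end{abstract}

{\small\noindent\textit{Keywords---} Dyson Brownian motion, spectral gap, cutoff profile}

\section{Introduction}

Since the work of Bakry and \'Emery \cite{BE85}, the gradient estimate
\begin{equation}\tag*{$\BE(\kappa,\infty)$}
|\nabla P_tf|^2\le e^{-2\kappa t}P_t|\nabla f|^2
\end{equation}
has been a basic tool for the long-time behaviour of a diffusion semigroup. When $\kappa>0$, it gives a spectral gap of at least $\kappa$ \cite{BGL14}. It also bounds the width of the time window in which the total variation distance to equilibrium falls from $1$ to $0$ \cite{Sal25}.

Suzuki and Tashiro \cite{ST25} studied this estimate on the \emph{Dyson space} $(\R^n,w_\beta)$, where $w_\beta(x)=\prod_{i<j}|x_i-x_j|^\beta$. For $\beta\ge1$ they showed that $\BE(0,\infty)$ holds, the hyperplanes $\{x_i=x_j\}$ having zero capacity. The particles then keep their initial order for ever. For $0<\beta<1$ the hyperplanes can be crossed, and they showed that $\BE(\kappa,\infty)$ fails for every $\kappa$. So curvature is unavailable in exactly the regime where the initial order can be forgotten. We ask: \emph{how long does it take to forget it?}

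To have an equilibrium, we add a quadratic confinement. Let $\mu$ be the probability measure on the whole of $\R^n$ with density proportional to $e^{-|x|^2/2}w_\beta(x)$, and let $H^{1,2}(\mu)$ be the closure of $C_c^\infty(\R^n)$ for the form $\int|\nabla f|^2d\mu$. We call the associated diffusion the \emph{labelled Dyson--Ornstein--Uhlenbeck process}. Away from collisions it solves
\[
dX^i_t=\sqrt2\,dB^i_t-X^i_t\,dt+\beta\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t}.
\]
Denote its semigroup by $P_t$, and set
\[
\lambda_n=\inf_{f\in H^{1,2}(\mu),\ f\ne\mathrm{const}}\frac{\int|\nabla f|^2d\mu}{\Var_\mu(f)},\qquad
d_n(x,t)=\|P_t(x,\cdot)-\mu\|_{\rm TV}.
\]
The function $d_n(\cdot,t)$ is defined almost everywhere and takes values in $[0,1]$.

\begin{theorem}\label{thm:main}
Fix $0<\beta<1$.
\begin{itemize}
\item[(i)] For all sufficiently large $n$, depending on $\beta$,
\[
\frac{1-\beta}{100\,n}\le\lambda_n\le\frac{2}{2+\beta n}.
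\]
\item[(ii)] Fix $s\in\R$ and put $t_n(s)=(\frac12\log n+s)/\lambda_n$. Then
\[
\lim_{n\to\infty}\int\Bigl|d_n(x,t_n(s))-\erf\Bigl(\frac{e^{-s}}{\sqrt8}\Bigr)\Bigr|\,\mu(dx)=0.
\]
If $R_n\ge n$ and $\log R_n=o(n)$, then also
\[
\lim_{n\to\infty}\ \esssup_{|x|\le R_n}d_n(x,t_n(s))=\erf\Bigl(\frac{e^{-s}}{\sqrt8}\Bigr).
\]
\end{itemize}
\end{theorem}

Here $\erf(\theta/\sqrt8)$ is the total variation distance between $N(\theta,1)$ and $N(0,1)$. For independent particles ($\beta=0$) the gap is $1$, and the first limit in (ii) is an elementary Gaussian computation. The interaction therefore slows mixing by a factor of order $n$ and leaves the profile unchanged.

\paragraph{Idea of the proof.}
We first show that the labelled process is obtained from the ordered process $Y$ by tossing a fair coin at each collision to decide whether the two labels are exchanged. Given $Y$, the labels thus undergo a card shuffle whose schedule is the sequence of collisions of $Y$.

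A Hardy inequality shows that the wall between ranks $k$ and $k+1$ acts as a resistance bounded by the squared local spacing over $1-\beta$. The sum of these resistances has bounded mean, which gives (i). Since $Y$ relaxes in time $O(1)$ and a label needs time of order $n$, the conditional transition matrix of one label averages out. At time $t_n(s)$ only the first eigenfunction is left in it. Finally, we cut labels and ranks into about $\log^3n$ blocks and count the labels of each block in each block of ranks. A coupling shows that this table is a deterministic translate of an equilibrium table, up to a small error. Monotonicity turns this into a statement in total variation.

\paragraph{Comparison with the unlabelled process.}
On a single chamber the potential is convex, and the spectral gap equals $1$ \cite{CL20}. Boursier, Chafa\"i and Labb\'e \cite{BCL23} proved cutoff there for $\beta\ge1$, at a time of order $\log n$ that does not depend on $\beta$. They remark that the same should hold for $0<\beta<1$. Theorem~\ref{thm:main} shows that the answer in this range depends on how the process is continued after a collision: reflected particles mix in time $O(\log n)$, by \eqref{eq:Ymix} below, and crossing particles do not. For labelled gases, Becker and Menegaki \cite{BM26} proved a uniform gap in dimension $d\ge3$ at weak coupling, and Suzuki \cite{Suz26} observed that a linear test function bounds the gap of the Ginibre gas by $O(1/n)$. The upper bound in (i) is the same observation. We have not found the lower bound, or any form of (ii), in the literature.

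\paragraph{Relation to card shuffling.}
Following Wilson \cite{Wil04}, Lacoin \cite{Lac16a} proved cutoff for adjacent transpositions driven by independent Poisson clocks. We borrow his reduction to a table by means of the censoring inequality of Peres and Winkler \cite{PW13}. Tang and Yang \cite{TY26} extended his theorem, to leading order, to a class of fixed inhomogeneous rates, and Defant \cite{Def26} treated the cycle. Gaussian profiles appear in \cite{Lac16b} for exclusion on the circle and in \cite{Jia26} for the Rudvalis shuffle. In our setting the updates are dependent in space and time and have no finite rate, and no formula for the first eigenfunction is available. We also show that one label determines $\lambda_n$, in analogy with Aldous' spectral gap identity \cite{CLR10}.

\paragraph{Notation.}
From now on $\beta\in(0,1)$ and $s\in\R$ are fixed and $n$ is large. Constants $c,C>0$ may depend on $\beta$ and $s$. A vector $v\in\R^n$ is regarded as a function on $\{1,\dots,n\}$, with Euclidean norm $|v|$ and oscillation $\osc v=\max v-\min v$. The uniform law on the symmetric group $\Sn$ is $\varpi$, and $\|\cdot\|_1$ is the norm of $L^1(\varpi)$.

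\section{The labels are shuffled at collisions}

\subsection{Shuffles}
Let $s_k=(k\ \,k+1)$. Define orthogonal projections of $L^2(\varpi)$ and $\R^n$ by
\[
\mathsf R_kf(\sigma)=\tfrac12\bigl(f(\sigma)+f(\sigma s_k)\bigr),\qquad A_kv=\tfrac12(v+v\circ s_k).
\]
The map $A_k$ preserves the sum of the coordinates, maps nonincreasing vectors to nonincreasing vectors, and does not increase the oscillation.

\begin{definition}
A \emph{word} is a finite sequence $k_1,\dots,k_N$ in $\{1,\dots,n-1\}$. Its \emph{shuffle} is $\xi=s_{k_1}^{b_1}\cdots s_{k_N}^{b_N}$, where the $b_j$ are independent and uniform on $\{0,1\}$. Its \emph{density} $g$ is the density of $\xi$ with respect to $\varpi$, and its \emph{matrix} is $M=A_{k_1}\cdots A_{k_N}$.
\end{definition}

We have $g=\mathsf R_{k_N}\cdots\mathsf R_{k_1}(n!\1_{\rm id})$ and $\E[u\circ\xi]=M^\top u$. The inverse $\xi^{-1}$ is the shuffle of the reversed word. Immediate repetition of a letter changes neither $g$ nor $M$.

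A set $\Kcal\subset\{1,\dots,n-1\}$ divides $\{1,\dots,n\}$ into \emph{blocks}, by a cut after each $k\in\Kcal$. Let $G_\Kcal$ be the group generated by the $s_k$ with $k\notin\Kcal$, and let $g^\Kcal(\sigma)$ be the average of $g(\gamma\sigma\gamma')$ over $\gamma,\gamma'\in G_\Kcal$. Write $\nabla_{kl}f(\sigma)=f(\sigma)-f(\sigma\circ(k\ l))$. We call $f$ \emph{increasing} if $\nabla_{kl}f(\sigma)\ge0$ whenever $k<l$ and $\sigma(k)<\sigma(l)$. Parts (a) and (b) of the next lemma are due to \cite{PW13,Lac16a}; we include the short proofs.

\begin{lemma}\label{lem:shuffle}
The following hold for every word.
\begin{itemize}
\item[(a)] The density $g$ and its left, right and two-sided averages over $G_\Kcal$ are increasing.
\item[(b)] Deleting letters does not decrease $\|g-1\|_1$.
\item[(c)] With $\iota=(1,2,\dots,n)$ and $(\mathbf e_k)$ the canonical basis,
\[
\|g-g^\Kcal\|_1\le2n^2\sum_{k\notin\Kcal}\langle\iota,(M+M^\top)(\mathbf e_{k+1}-\mathbf e_k)\rangle.
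\]
\item[(d)] $\Var\langle u\circ\xi,v\rangle\le\frac12\min\{(\osc u)^2|v|^2,(\osc v)^2|u|^2\}$. The same bound holds for a uniform permutation.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $i<j$ and $(i\ j)\ne s_k$, then $(i\ j)s_k=s_k\,(s_k(i)\ s_k(j))$ and $s_k(i)<s_k(j)$. Hence $\mathsf R_k$ preserves increasing functions, and $\1_{\rm id}$ is increasing. The right average over $G_\Kcal$ is the limit of the powers of $\prod_{k\notin\Kcal}\mathsf R_k$. For the left average, note that $f$ is increasing if and only if $\sigma\mapsto f(\sigma^{-1})$ is.

(b) For increasing $f_1,f_2$,
\[
\varpi(f_1f_2)-\varpi(f_1\mathsf R_kf_2)=\tfrac14\varpi(\nabla_{k,k+1}f_1\,\nabla_{k,k+1}f_2)\ge0.
\]
So deleting a letter does not decrease $\E f(\xi)$ when $f$ is increasing. Apply this to $f=\1_{\{g>1\}}$, with $g$ the density of the original word.

(c) Let $F(\sigma)=\sigma(k+1)-\sigma(k)$. By (a), $|\nabla_{k,k+1}g|\le F\,\nabla_{k,k+1}g$, so
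\[
\|\nabla_{k,k+1}g\|_1\le2\varpi(Fg)=2\langle\iota,M(\mathbf e_{k+1}-\mathbf e_k)\rangle.
\]
Every element of $G_\Kcal$ is a product of at most $n^2$ generators. This bounds the distance from $g$ to its right average, and the reversed word gives the bound for the left average. Add the two bounds.

(d) Reveal $b_1,\dots,b_N$ in turn and put $v^j=A_{k_{j+1}}\cdots A_{k_N}v$. The square of the $j$-th martingale increment is at most
\[
\tfrac14(\osc u)^2\bigl(v^j_{k_j+1}-v^j_{k_j}\bigr)^2=\tfrac12(\osc u)^2\bigl(|v^j|^2-|v^{j-1}|^2\bigr).
\]
Sum over $j$. Passing to $\xi^{-1}$ exchanges $u$ and $v$. The law $\varpi$ is a limit of laws of shuffles.
\end{proof}

\subsection{The collision word}
Let $W=\{y_1\le\dots\le y_n\}$, $\nu=n!\,\mu|_W$ and $\ell_k(y)=y_{k+1}-y_k$. The relation $x_{\sigma(k)}=y_k$ identifies $(\R^n,\mu)$ with $(\Sn\times W,\varpi\otimes\nu)$ up to null sets. Thus $\sigma(k)$ is the label of the particle of rank $k$. For scalar or vector-valued $\psi$ on $W$, put
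\[
\bar\psi=\int\psi\,d\nu,\qquad\|\psi\|^2=\int|\psi|^2d\nu,\qquad\Ecal(\psi)=\int|\nabla\psi|^2d\nu.
\]
Let $H^{1,2}(\nu)$ be the closure of the Lipschitz functions on $W$ for $\Ecal$, and let $Y$ be the associated conservative diffusion, with semigroup $S_t$. Its generator has discrete spectrum, the eigenfunctions being the generalised Hermite polynomials \cite{BF97}. Hence $H^{1,2}(\nu)$ embeds compactly in $L^2(\nu)$.

The potential of $\nu$ is $1$-convex on the convex set $W$, so $S_t$ satisfies $\BE(1,\infty)$. We use three standard consequences \cite{ASZ09,BGL14,CL20}:
\begin{equation}\label{eq:convex}
\|\psi-\bar\psi\|^2\le\Ecal(\psi),\quad
\nu(|y_k-\bar y_k|>r)\le2e^{-r^2/2},\quad
\mathrm{Lip}(S_tf)\le\frac{\|f\|_\infty}{\sqrt{e^{2t}-1}}.
\end{equation}
By homogeneity of $w_\beta$, we have $\int|y|^2d\nu=N_\beta:=n+\frac\beta2n(n-1)\le n^2$. The last estimate in \eqref{eq:convex} therefore gives, for almost every $y$,
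\begin{equation}\label{eq:Ymix}
\|S_t(y,\cdot)-\nu\|_{\rm TV}\le\frac{|y|+n}{\sqrt{e^{2t}-1}}.
\end{equation}

For $k\ne l$, the set $\{\ell_k=\ell_l=0\}$ has codimension two, and the density of $\nu$ is bounded. This set thus has zero capacity and is almost surely never hit, from almost every starting point (\cite[\S4.2]{FOT11}; see also \cite{CL07}). On a compact time interval the zero sets of the functions $\ell_k(Y_\cdot)$ are then disjoint and compact. Listing the walls $\{\ell_k=0\}$ in the order in which they are hit, without immediate repetitions, gives a finite word, the \emph{collision word} of the interval. We write $\xi_t$, $g_t$ and $M_t$ for the shuffle, density and matrix of the collision word of $[0,t]$, the coins being independent of $Y$. Under $\PP$ the process $Y$ is stationary, and under $\PP_y$ it starts at $y$.

The next lemma is a Feynman--Kac formula in which projections act at the boundary. Such formulas are familiar for differential forms on manifolds with boundary, see \cite{Hsu02}.

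\begin{lemma}\label{lem:FK}
Let $\Pi_1,\dots,\Pi_{n-1}$ be orthogonal projections of a finite-dimensional Euclidean space $\mathsf E$. Let $\Dcal$ be the closure in $H^{1,2}(\nu;\mathsf E)$ of $\bigcup_{\eps>0}\Dcal_\eps$, where
\[
\Dcal_\eps=\{\psi\in H^{1,2}(\nu;\mathsf E):\ \Pi_k\psi=\psi\text{ a.e.\ on }\{\ell_k<\eps\}\text{ for every }k\}.
\]
The semigroup of $(\Ecal,\Dcal)$ is $\psi\mapsto\E_y[\Pi_{k_1}\cdots\Pi_{k_N}\psi(Y_t)]$, where $k_1,\dots,k_N$ is the collision word of $[0,t]$. Moreover, $\Dcal$ contains every Lipschitz $\psi$ such that $\Pi_k\psi=\psi$ on $\{\ell_k=0\}$ for every $k$.
\end{lemma}

\begin{proof}
Put $U_\eps=\sum_k\1_{\{\ell_k<\eps\}}(I-\Pi_k)$. By the Feynman--Kac formula for bounded potentials, the form $\Ecal(\psi)+\Lambda\int\langle U_\eps\psi,\psi\rangle d\nu$ has semigroup $\E_y[\mathcal M_t\psi(Y_t)]$, where $\mathcal M_0=I$ and $\mathcal M_r'=-\Lambda\mathcal M_rU_\eps(Y_r)$. As $\Lambda\uparrow\infty$ these forms increase to $(\Ecal,\Dcal_\eps)$. As $\eps\downarrow0$ the latter decrease to a form with closure $(\Ecal,\Dcal)$. By the monotone convergence theorems for forms that need not be densely defined \cite[\S\S3--4]{Sim78}, the semigroups converge strongly in both limits for $t>0$.

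Now fix a path, and divide $[0,t]$ into finitely many closed intervals on each of which at most one wall is hit. If $\eps$ is small enough, then on each interval $\ell_k(Y)\ge\eps$ for every wall $k$ that is not hit there. An interval without collisions contributes the factor $I$ to $\mathcal M_t$. An interval on which wall $k$ is hit contributes $\exp(-\Lambda a(I-\Pi_k))$, where $a>0$ is the time it spends in $\{\ell_k<\eps\}$. This tends to $\Pi_k$ as $\Lambda\to\infty$. Since $\mathcal M_t$ is a contraction, dominated convergence gives the formula.

For the last assertion, let $\Psi_\eps:W\to W$ keep $y_1$ and replace each $\ell_k$ by $(\ell_k-\eps)_+$. The functions $\psi\circ\Psi_\eps\in\Dcal_\eps$ are uniformly Lipschitz and converge uniformly to $\psi$, hence weakly in $H^{1,2}$.
\end{proof}

\begin{proposition}\label{prop:rep}
For $f\in L^2(\mu)$, we have $P_tf(\sigma,y)=\E_y[f(\sigma\xi_t,Y_t)]$ almost everywhere.
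\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:FK} with $\mathsf E=L^2(\varpi)$ and $\Pi_k=\mathsf R_k$. It suffices to show that $\Dcal=H^{1,2}(\mu)$. The last assertion of the lemma gives $C_c^\infty(\R^n)\subset\Dcal$.

Conversely, let $f\in\Dcal_\eps$. The symmetric extension $f_{\sigma'}$ of $f(\sigma',\cdot)$ to $\R^n$ lies in $H^{1,2}(\mu)$, because sorting is a Lipschitz map. Suppose that $x=(\sigma,y)$ is at distance less than $\eps/2$ from the chamber indexed by $\sigma'$. Then $\sigma$ and $\sigma'$ map $\{1,\dots,k\}$ to the same set whenever $\ell_k(y)\ge\eps$. So $\sigma^{-1}\sigma'$ is a product of transpositions $s_k$ with $\ell_k(y)<\eps$, and $f(x)=f_{\sigma'}(x)$ for almost every such $x$. With a Lipschitz partition of unity $(\chi_{\sigma'})$ subordinate to these neighbourhoods of the chambers, we obtain $f=\sum_{\sigma'}\chi_{\sigma'}f_{\sigma'}\in H^{1,2}(\mu)$.
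\end{proof}

We also apply Lemma~\ref{lem:FK} with $\mathsf E=\R^n$, taking $\Pi_k=A_k$ for $k\notin\Kcal$ and $\Pi_k=I$ for $k\in\Kcal$. Denote the domain by $\Dcal^\Kcal$ and the self-adjoint semigroup by $Q^\Kcal_t$. It describes a single label when exchanges at the walls in $\Kcal$ are forbidden. It preserves $L^2(\nu;V_\Kcal)$, where $V_\Kcal$ is the space of vectors with sum zero on each block. We drop $\Kcal$ from the notation when it is empty. Regarding a vector $v$ as a constant function, we have $\E M_tv=\overline{Q_tv}$. In particular, the matrix $\E M_t$ is symmetric.

\section{The spectral gap is of order \texorpdfstring{$1/n$}{1/n}}

\subsection{Resistance estimate}
We begin with the spacings. The proof uses a variant of the loop equation of \cite{Joh98} at a real point, with the pole removed by a cut-off.

\begin{lemma}\label{lem:gaps}
For all large $n$, $\int\sum_k\ell_k^2\,d\nu\le26$.
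\end{lemma}

\begin{proof}
For $z\in\R$ let $\mathsf d_z(x)=\min_j|x_j-z|$ and $\Sigma_p=\sum_j(x_j-z)^{-p}$. The vector field with components $\mathsf d_z^2/(x_j-z)$ is Lipschitz, with divergence $2-\mathsf d_z^2\Sigma_2$. The density of $\mu$ lies in $W^{1,1}(\R^n)$ and has Gaussian decay, so integration by parts gives
\[
\int\mathsf d_z^2\Bigl[\Bigl(1-\frac\beta2\Bigr)\Sigma_2+\frac\beta2\Sigma_1^2+z\Sigma_1+n\Bigr]d\mu=2.
\]
Put $a=\sqrt{2\beta n}$. The bracket is at least $(a^2-z^2)/(2\beta)$. Hence $\int\mathsf d_z\,d\nu\le2\sqrt\beta\,(a^2-z^2)^{-1/2}$ for $|z|<a$. Moreover,
\[
\sum_k\ell_k^2=4\int_{y_1}^{y_n}\mathsf d_z\,dz\le4\int_{-a}^a\mathsf d_z\,dz+2(y_n-a)^2+2(y_1+a)^2.
\]
The first term on the right has mean at most $8\pi\sqrt\beta<26$. For every fixed $\beta>0$, the variable $n^{1/6}(y_n-a)$ converges in law \cite[Thm.~1.1]{RRV11}. Thus $y_n-a\to0$ in probability, and also in $L^2$ by the concentration bound in \eqref{eq:convex}. By symmetry the same holds for $y_1+a$.
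\end{proof}

\begin{proposition}\label{prop:res}
For all large $n$, every $\Kcal$ and every $\psi\in\Dcal^\Kcal$,
\begin{equation}\label{eq:res}
\Bigl(\sum_{k\notin\Kcal}|\bar\psi_{k+1}-\bar\psi_k|\Bigr)^2\le\frac{390}{1-\beta}\,\Ecal(\psi).
\end{equation}
If every block has at most $b$ elements, then
\begin{equation}\label{eq:decay}
\|Q_t^\Kcal\psi\|\le\exp\Bigl(-\frac{(1-\beta)t}{100\,b}\Bigr)\|\psi\|\qquad\text{for }\psi\in L^2(\nu;V_\Kcal).
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. A Hardy inequality at one wall.}
By density we may assume that $\psi$ lies in one of the spaces $\Dcal_\eps$. Let $k\notin\Kcal$ and $h=\psi_{k+1}-\psi_k$. Freeze $z=(y_k+y_{k+1})/2$ and all $y_j$ with $j\ne k,k+1$. Then $r=\ell_k$ ranges over $(0,L_k)$, where
\[
L_k=\ell_k+2\min(\ell_{k-1},\ell_{k+1}),\qquad\ell_0=\ell_n=\infty,
\]
depends only on the frozen variables. The conditional density of $r$ is proportional to $r^\beta\rho(r)$, where
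\[
\rho(r)=e^{-r^2/4}\prod_{j\ne k,k+1}\bigl((y_j-z)^2-r^2/4\bigr)^\beta
\]
is decreasing. On almost every such segment, $h$ is locally absolutely continuous and vanishes near $r=0$. By the Cauchy--Schwarz inequality,
\[
h(r)^2\rho(r)\le\frac{r^{1-\beta}}{1-\beta}\int_0^{L_k}h'(q)^2q^\beta\rho(q)\,dq.
\]
This is where $\beta<1$ is needed. Multiply by $r^\beta$ and integrate. Since $h'=\frac12(\partial_{k+1}-\partial_k)h$ satisfies $(h')^2\le|\nabla\psi_k|^2+|\nabla\psi_{k+1}|^2$, we get
\[
\int\frac{(\psi_{k+1}-\psi_k)^2}{L_k^2}\,d\nu\le\frac{\Ecal(\psi_k)+\Ecal(\psi_{k+1})}{2(1-\beta)}.
\]

{\it Step 2. Summation over the walls.}
We have $\sum_kL_k^2\le15\sum_k\ell_k^2$. Step 1, Lemma~\ref{lem:gaps} and the Cauchy--Schwarz inequality now give \eqref{eq:res}. A vector with at most $b$ coordinates and sum zero has squared norm at most $b/4$ times its squared oscillation. So if $\psi$ takes values in $V_\Kcal$, then \eqref{eq:convex} and \eqref{eq:res} give
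\[
\|\psi\|^2\le\Ecal(\psi)+|\bar\psi|^2\le\Bigl(1+\frac{390\,b}{4(1-\beta)}\Bigr)\Ecal(\psi)\le\frac{100\,b}{1-\beta}\,\Ecal(\psi).
\]
This implies \eqref{eq:decay}.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}(i)}
Let $\lambda\le\lambda'$ be the two lowest eigenvalues, counted with multiplicity, of the form $\Ecal$ on $\Dcal\cap L^2(\nu;V)$. By \eqref{eq:decay}, $\lambda\ge(1-\beta)/(100n)$. The function $\psi(y)=y-\frac1n(\sum_ky_k)\1$ lies in $\Dcal$ by Lemma~\ref{lem:FK}. Since $\sum_ky_k$ has law $N(0,n)$, we have $\|\psi\|^2=N_\beta-1=(n-1)(1+\beta n/2)$, while $\Ecal(\psi)=n-1$. Hence $\lambda\le2/(2+\beta n)$.

It remains to show that $\lambda_n=\lambda$. Let $\varphi$ be an eigenfunction for $\lambda$. By Proposition~\ref{prop:rep}, the function $f(\sigma,y)=\langle\mathbf e_1\circ\sigma,\varphi(y)\rangle$ satisfies $P_tf=e^{-\lambda t}f$. So $\lambda_n\le\lambda$.

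Conversely, Lemma~\ref{lem:shuffle}(c) with $\Kcal=\emptyset$ gives $\E\|g_t-1\|_1\le C_ne^{-\lambda t}$ for a constant $C_n$ independent of $t$. Let $f$ be bounded with $\mu(f)=0$, and put $\hat f(y)=\varpi(f(\cdot,y))$. By Proposition~\ref{prop:rep},
\[
|P_tf(\sigma,y)-S_t\hat f(y)|\le\|f\|_\infty\,\E_y\|g_t-1\|_1.
\]
Since $\|S_t\hat f\|\le e^{-t}\|\hat f\|$ and $\lambda\le1$, it follows that $\mu(fP_tf)=O(e^{-\lambda t})$ as $t\to\infty$. The spectral measure of $f$ is therefore supported in $[\lambda,\infty)$. Bounded functions are dense, so $\lambda_n\ge\lambda$.\qed

\section{One eigenfunction governs the motion of a label}

In this section we show that $\lambda'$ is separated from $\lambda$, and that $M_t$, tested against monotone vectors, is concentrated around its mean at time $t_n(s)$.

\subsection{Displacement estimate}
Let $D(\sigma)=\max_k|\sigma(k)-k|$. Throughout this section, $\tau\in[n^{1/4},2n^{1/4}]$.

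\begin{lemma}\label{lem:disp}
We have $\PP(D(\xi_\tau)>n^{7/8})\le\exp(-cn^{1/4})$. For $\psi\in\Dcal$,
\begin{equation}\label{eq:step}
\E|\bar\psi-\bar\psi\circ\xi_\tau|^2\le2(1+\sqrt\tau)^2\,\Ecal(\psi).
\end{equation}
\end{lemma}

\begin{proof}
The density of $\nu$ vanishes on $\partial W$. Integration by parts and Jensen's inequality give, for every $k$,
\[
n^{3/2}\ge\sum_{j>k}\bar y_j=\beta\sum_{i\le k<j}\int\frac{d\nu}{y_j-y_i}\ge\beta\sum_{i\le k<j}\frac1{\bar y_j-\bar y_i}.
\]
Suppose that $q-p>n^{7/8}$. Choose $k$ midway between $p$ and $q$, and keep the pairs with $p\le i\le k<j\le q$. There are at least $(q-p)^2/4$ of them, so $\bar y_q-\bar y_p\ge3r$ with $r=\beta n^{1/4}/12$.

Run the labelled process $X$ from $\mu$, and suppose that label $i$ has ranks $p$ and $q$ at times $0$ and $\tau$, with $|q-p|>n^{7/8}$. There are two possibilities. Either some $y_k$ differs from $\bar y_k$ by more than $r$ at one of these two times, which has probability at most $4ne^{-r^2/2}$. Or $X_0$ lies in the slab $\{|x_i-\bar y_p|\le r\}$ and $X_\tau$ lies in the slab $\{|x_i-\bar y_q|\le r\}$. These slabs are at distance at least $r$. The Davies--Gaffney estimate $\mu(\1_AP_\tau\1_B)\le\exp(-\mathrm{dist}(A,B)^2/4\tau)$ (see \cite{Stu95}) and a union bound over $i,p,q$ prove the first assertion.

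The left side of \eqref{eq:step} equals $2[\bar\psi]^2$, where $[\phi]^2=\int\langle\phi,(I-Q_\tau)\phi\rangle d\nu$. This is a seminorm, with $[\psi]^2\le\tau\Ecal(\psi)$ and $[\psi-\bar\psi]^2\le\|\psi-\bar\psi\|^2\le\Ecal(\psi)$. The triangle inequality gives \eqref{eq:step}.
\end{proof}

\subsection{The second eigenvalue}

\begin{proposition}\label{prop:second}
$\liminf_{n\to\infty}\lambda'/\lambda>1$.
\end{proposition}

\begin{proof}
Suppose that $\lambda'/\lambda\to1$ along a subsequence. We fold an approximate minimiser to obtain a better one, in the spirit of Courant's nodal domain argument.

\medskip
{\it Step 1. An approximate minimiser.}
For $w\in\R^n$ put $\mathcal Q(w)=\frac1{2\tau}\E|w-w\circ\xi_\tau|^2$, and let $\var(w)$ be the variance of $w_k$ for uniform $k$. By the definition of $\lambda$,
\begin{equation}\label{eq:Qlow}
\mathcal Q(w)\ge\frac{1-e^{-\lambda\tau}}\tau\,n\var(w)=(1-o(1))\,n\lambda\var(w).
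\end{equation}
In the span of the first two eigenfunctions, choose $\psi$ with $\|\psi\|^2=n$ such that $v=\bar\psi$ satisfies $\sum_{k\le n/2}v_k=0$. Then $\Ecal(\psi)\le n\lambda'\le C$. By \eqref{eq:convex}, \eqref{eq:res} and \eqref{eq:step},
\[
\var(v)\to1,\qquad\sum_k|v_{k+1}-v_k|\le C,\qquad\mathcal Q(v)\le(1+o(1))\,n\lambda.
\]
By Helly's theorem we may assume that $v_{\lceil nx\rceil}\to f(x)$ and $\sum_{k<\lceil nx\rceil}|v_{k+1}-v_k|\to\vartheta(x)$, boundedly and for every $x\in(0,1)$. Put $F(x)=\int_0^xf$. Then $F(\frac12)=F(1)=0$ and $\int_0^1f^2=1$.

\medskip
{\it Step 2. Folding.}
Let $x$ be a continuity point of $\vartheta$, let $\eps>0$, and put
\[
w_k=\sgn(k-nx)\,\chi(v_k-f(x)),\qquad\chi(r)=\sgn(r)(|r|-\eps)_+.
\]
There is $\eta>0$ such that, for large $n$, $\chi(v_k-f(x))=0$ whenever $|k-nx|\le\eta n$. Hence $|w_k-w_l|\le|v_k-v_l|$ whenever $|k-l|\le n^{7/8}$. By Lemma~\ref{lem:disp}, $\mathcal Q(w)\le\mathcal Q(v)+o(1)$. Since $n\lambda\ge c$, \eqref{eq:Qlow} gives $\limsup\var(w)\le1$.

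Let $f_-$ and $f_+$ be the products of $f-f(x)$ with $\1_{(0,x)}$ and $\1_{(x,1)}$. Letting $n\to\infty$ and then $\eps\to0$, we find that $f_+-f_-$ has variance at most $1$ on $(0,1)$, while $f_++f_-$ has variance $1$. This says that $\int f_-\cdot\int f_+\le0$, that is,
\[
\bigl(F(x)-xf(x)\bigr)\bigl(F(x)+(1-x)f(x)\bigr)\ge0.
\]
It follows that $|F'(x)|\le|F(x)|/\min(x,1-x)$ almost everywhere. As $F(\frac12)=0$, Gr\"onwall's lemma gives $F\equiv0$. This contradicts $\int f^2=1$.
\end{proof}

\subsection{Averaging over the collisions}
Let $\mathcal C$ be the set of nonincreasing $v\in V$ with $\osc v\le1$. It is convex and is preserved by every $A_k$. For $v\in\mathcal C$ and $r>0$,
\begin{gather}
\Ecal(Q_rv)\le n(\lambda+r^{-1})e^{-2\lambda r},\label{eq:energy}\\
\E\osc(M_rv)=\E\osc(M_r^\top v)=\osc\overline{Q_rv}\le Ce^{-\lambda r}.\label{eq:osc}
\end{gather}
Indeed, \eqref{eq:energy} follows from the spectral theorem and $|v|^2\le n$. The equalities in \eqref{eq:osc} hold because the oscillation is linear on $\mathcal C$ and $\E M_r$ is symmetric. The inequality is trivial for $r\le1/\lambda$, and follows from \eqref{eq:res} and \eqref{eq:energy} otherwise.

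\begin{proposition}\label{prop:avg}
Let $t=t_n(s)$. Uniformly in $u,v\in\mathcal C$,
\[
\PP\bigl(|\langle u,M_tv\rangle-\E\langle u,M_tv\rangle|>n^{49/100}\bigr)\le Cn^{-1/100}.
\]
\end{proposition}

\begin{proof}
{\it Step 1. A rearrangement inequality.}
Let $w,z\in\R^n$ be nonincreasing and let $\sigma\in\Sn$. Both $\langle w-w\circ\sigma,z\rangle$ and $\langle w,z-z\circ\sigma\rangle$ are nonnegative, and their sum is $\langle w-w\circ\sigma,z-z\circ\sigma\rangle$. Each cut of $\{1,\dots,n\}$ separates $k$ from $\sigma(k)$ for at most $2D(\sigma)$ values of $k$. So $\sum_k|w_k-w_{\sigma(k)}|\le2D(\sigma)\osc w$, and therefore $|w-w\circ\sigma|^2\le2D(\sigma)(\osc w)^2$. The same applies to $z$. We conclude that
\begin{equation}\label{eq:rearr}
\langle w-w\circ\sigma,z\rangle^2\le2D(\sigma)(\osc w)^2|z-z\circ\sigma|^2\le4D(\sigma)^2(\osc w)^2(\osc z)^2.
\end{equation}

{\it Step 2. A martingale.}
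Choose $\tau$ so that $J=t/\tau$ is an integer. Put $w^j=M_{j\tau}^\top u$ and $\psi^j=Q_{t-j\tau}v$, and let $\mathcal F_j$ be generated by $Y$ up to time $j\tau$. By the Markov property,
\[
Z_j:=\E[\langle u,M_tv\rangle\mid\mathcal F_j]=\langle w^j,\psi^j(Y_{j\tau})\rangle.
\]
Since $e^{-2\lambda t}=e^{-2s}/n$, \eqref{eq:convex} and \eqref{eq:energy} give $\Var Z_0\le n\,\Ecal(\psi^0)\le C$. Define
\[
\omega_j=n^{1/50}e^{-\lambda(j-1)\tau},\qquad\Omega_j=\{\osc w^{j-1}\le\omega_j\}\in\mathcal F_{j-1}.
\]
The function $r\mapsto\osc(M_r^\top u)$ is nonincreasing. Apply \eqref{eq:osc} and Markov's inequality at the $O(\log n)$ multiples of $1/\lambda$ in $[0,t]$. It follows that $\Omega_1,\dots,\Omega_J$ all hold, except on an event of probability at most $Cn^{-1/50}\log n$.

\medskip
{\it Step 3. The increments.}
Let $\Delta_j=\1_{\Omega_j}(Z_j-Z_{j-1})$. The quantity $\E\Delta_j^2$ can only increase if $Z_{j-1}$ is replaced by the $\mathcal F_{j-1}$-measurable variable $\langle w^{j-1},\bar\psi^j\rangle$. We write
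\[
Z_j-\langle w^{j-1},\bar\psi^j\rangle=\langle w^j,\psi^j(Y_{j\tau})-\bar\psi^j\rangle+\langle w^j-w^{j-1},\bar\psi^j\rangle.
\]
On $\Omega_j$ we have $|w^j|^2\le n\omega_j^2$. By stationarity and \eqref{eq:convex}, the second moment of the first term on $\Omega_j$ is at most $n\omega_j^2\Ecal(\psi^j)$. The second term is the conditional expectation, given $Y$, of $\langle w^{j-1}\circ\xi-w^{j-1},\bar\psi^j\rangle$, where $\xi$ is the shuffle of the interval $[(j-1)\tau,j\tau]$. Since $\bar\psi^j\in\mathcal C$, \eqref{eq:rearr} and stationarity bound its second moment on $\Omega_j$ by
\[
2\omega_j^2\,\E\bigl[D(\xi_\tau)\,|\bar\psi^j-\bar\psi^j\circ\xi_\tau|^2\bigr].
\]
For $j<J$, Lemma~\ref{lem:disp} and \eqref{eq:energy} now give
\[
\E\Delta_j^2\le Cn^{1/25}(n+n^{7/8}\tau)\Bigl(\lambda+\frac1{(J-j)\tau}\Bigr)+e^{-cn^{1/4}}.
\]
For $j=J$ the first term vanishes, and the last bound in \eqref{eq:rearr} gives $\E\Delta_J^2\le C\omega_J^2n^{7/4}\le Cn^{3/4+1/25}$. Since $J\lambda\le C\tau^{-1}\log n$, we obtain
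\[
\E\Bigl(\sum_j\Delta_j\Bigr)^2=\sum_j\E\Delta_j^2\le Cn^{7/8+1/25}\log n.
\]
Chebyshev's inequality and Step 2 finish the proof.
\end{proof}

\section{Cutoff holds with a Gaussian profile}

\subsection{The table of a deterministic word}
Let $K=\lceil\log^3n\rceil$ and $n_a=\lfloor an/K\rfloor$ for $0\le a\le K$. From now on $\Kcal=\{n_1,\dots,n_{K-1}\}$, with blocks $B_a=\{n_{a-1}+1,\dots,n_a\}$. An \emph{array} is a real family $h=(h_{ab})_{0\le a,b\le K}$ that vanishes when $a$ or $b$ is $0$ or $K$. Put $q_{ab}=|B_a||B_b|/n$ and
\[
\partial h_{ab}=h_{ab}-h_{a-1,b}-h_{a,b-1}+h_{a-1,b-1},\qquad(h,h')_*=\sum_{a,b=1}^K\frac{\partial h_{ab}\,\partial h'_{ab}}{q_{ab}}.
\]
The row and column sums of $\partial h$ vanish, and
\begin{equation}\label{eq:star}
|(h,h')_*|\le CK^4n^{-1}|h|_\infty|h'|_\infty.
\end{equation}
Let $u_a=\1_{\{1,\dots,n_a\}}-\frac{n_a}n\1\in\mathcal C$. The array $H_{ab}(\sigma)=\langle u_a\circ\sigma,u_b\rangle$ is the \emph{skeleton} of \cite{Lac16a}. It encodes the table
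\[
\#\{k\in B_b:\sigma(k)\in B_a\}=q_{ab}+\partial H_{ab}(\sigma),
\]
so the level sets of $H$ are the double cosets $G_\Kcal\sigma G_\Kcal$.

Fix $\theta>0$, $\delta\in(0,\frac14)$ and arrays $m=m^{(n)}$ such that
\begin{equation}\label{eq:m}
|m|_\infty=O(\sqrt n),\qquad(m,m)_*\to\theta^2.
\end{equation}

\begin{definition}
A word is \emph{good} if it is the concatenation of two words whose matrices $M'$ and $M''$ satisfy, for all $a,b$,
\[
\osc(M'^\top u_a)\le n^{-\delta},\quad\osc(M''u_b)\le n^{-\delta},\quad|\langle u_a,M'M''u_b\rangle-m_{ab}|\le n^{1/2-\delta}.
\]
\end{definition}

\begin{proposition}\label{prop:table}
Let $\Acal=\{\sigma:(H(\sigma),m)_*>\theta^2/2\}$. Uniformly over good words, with shuffle $\xi$ and density $g$,
\[
\PP(\xi\in\Acal)-\varpi(\Acal)=\erf(\theta/\sqrt8)+o(1),\qquad\tfrac12\|g^\Kcal-1\|_1\le\erf(\theta/\sqrt8)+o(1).
\]
\end{proposition}

\begin{proof}
Write $\xi=\xi'\xi''$, where $\xi'$ and $\xi''$ are the independent shuffles of the two parts.

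\medskip
{\it Step 1. Coupling the first part with a uniform permutation.}
Let $\gamma$ be uniform on $G_\Kcal$ and independent of $\xi'$. The density $g'$ of $\gamma\xi'$ is increasing. Fix $k<l$ and put $F(\sigma)=\sum_a(u_a(\sigma(k))-u_a(\sigma(l)))$. If $\sigma(k)$ and $\sigma(l)$ lie in the same block, then $\nabla_{kl}g'(\sigma)=0$. Otherwise $F(\sigma)$ is a nonzero integer with the sign of $\sigma(l)-\sigma(k)$. Since $u_a\circ\gamma=u_a$,
\[
\|\nabla_{kl}g'\|_1\le\varpi(F\,\nabla_{kl}g')=2\varpi(Fg')\le2\sum_a\osc(M'^\top u_a)\le2Kn^{-\delta}.
\]
Let $f$ be $1$-Lipschitz for the Hamming distance $\mathsf h$ on $\Sn$. Let $T_kf(\sigma)$ be the average of $f(\sigma\circ(k\ l))$ over $l\ge k$. Then $T_1\cdots T_{n-1}f=\varpi(f)$, so
\[
f-\varpi(f)=\sum_{k=1}^{n-1}(I-T_k)f_k,\qquad f_k=T_{k+1}\cdots T_{n-1}f.
\]
Each $f_k$ is $1$-Lipschitz, whence $\varpi(g'\nabla_{kl}f_k)=\frac12\varpi(\nabla_{kl}g'\,\nabla_{kl}f_k)\le\|\nabla_{kl}g'\|_1$. Thus $\varpi(g'f)-\varpi(f)\le2Kn^{1-\delta}$. By Kantorovich duality, we can couple $(\gamma,\xi')$ with a uniform permutation $\eta$ so that
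\[
\E\,\mathsf h(\gamma\xi',\eta)\le2Kn^{1-\delta}.
\]
We take $\xi''$ independent of $(\gamma,\xi',\eta)$. Then $\zeta=\eta\xi''$ is uniform.

\medskip
{\it Step 2. The two skeletons differ by $m$.}
Let $w=u_a\circ\xi'-u_a\circ\eta$, so that $|w|^2\le\mathsf h(\gamma\xi',\eta)$. The variable
\[
H_{ab}(\xi)-H_{ab}(\zeta)=\langle w\circ\xi'',u_b\rangle
\]
has mean $\langle u_a,M'M''u_b\rangle$. Given $(\gamma,\xi',\eta)$, its variance is at most $\frac12|w|^2$ by Lemma~\ref{lem:shuffle}(d), and its mean is $\langle u_a\circ\xi',M''u_b\rangle-\langle u_a\circ\eta,M''u_b\rangle$. By the same lemma, each of these two terms has variance at most $\frac12|M''u_b|^2\le\frac12n^{1-2\delta}$. The total variance is therefore at most $3Kn^{1-\delta}$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:shift}
|H(\xi)-H(\zeta)-m|_\infty\le n^{1/2-\delta/3}\quad\text{with probability }1-o(1).
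\end{equation}

{\it Step 3. The first assertion.}
We have $(H(\zeta),m)_*=\sum_k\alpha(\zeta(k),k)$, where $\alpha(i,k)=\partial m_{ab}/q_{ab}$ for $i\in B_a$ and $k\in B_b$. The matrix $\alpha$ has zero row and column sums. For such a matrix, the combinatorial central limit theorem \cite{Bol84} states that the sum is within Kolmogorov distance $C\max|\alpha|/\varsigma$ of $N(0,\varsigma^2)$, where $\varsigma^2=\frac1{n-1}\sum_{i,k}\alpha(i,k)^2$. Here $\varsigma^2=\frac n{n-1}(m,m)_*\to\theta^2$ and $\max|\alpha|=O(K^2/\sqrt n)$. Together with \eqref{eq:star} and \eqref{eq:shift}, this gives
\begin{equation}\label{eq:clt}
(H(\zeta),m)_*\Rightarrow N(0,\theta^2),\qquad(H(\xi),m)_*\Rightarrow N(\theta^2,\theta^2),
\end{equation}
and the first assertion follows.

\medskip
{\it Step 4. Translating the equilibrium skeleton.}
Let $\Bcal_r$ be the set of arrays with $|h|_\infty\le rK^2\sqrt n$ and $h_{ab}+n_an_b/n\in\mathbb Z$. For $h\in\Bcal_2$, the numbers $q_{ab}+\partial h_{ab}$ are positive integers with row and column sums $|B_a|$ and $|B_b|$. So $h$ is a value of $H$, and by counting,
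\[
p(h):=\varpi(H=h)=\frac{\prod_a(|B_a|!)^2}{n!\,\prod_{a,b}(q_{ab}+\partial h_{ab})!}.
\]
For $q\ge1$ and $|x|\le q/2$, Stirling's formula gives
\[
\log\Gamma(q+x+1)=\log\Gamma(q+1)+x\log q+\frac{x^2}{2q}+O\Bigl(\frac{|x|}q+\frac{|x|^3}{q^2}\Bigr).
\]
Since $\sum_{a,b}\partial h_{ab}\log q_{ab}=0$, we obtain $p(h)=c_n\exp(-\frac12(h,h)_*+o(1))$ uniformly on $\Bcal_2$, with $c_n$ independent of $h$.

Define the integer array $z$ by $z_{ab}=\lceil m_{ab}+n^{1/2-\delta/3}\rceil$ for $0<a,b<K$. By \eqref{eq:star}, uniformly for $h\in\Bcal_1$,
\[
p(h-z)/p(h)=\exp\bigl((h,m)_*-\theta^2/2+o(1)\bigr).
\]
Since $\Var H_{ab}(\zeta)\le n$, we have $H(\zeta)\in\Bcal_{1/2}$ with probability $1-O(K^{-2})$. By \eqref{eq:clt}, the total variation distance between the laws of $H(\zeta)+z$ and $H(\zeta)$ is
\begin{equation}\label{eq:tvshift}
\E\Bigl(1-\frac{p(H(\zeta)-z)}{p(H(\zeta))}\Bigr)_+\longrightarrow\E\bigl(1-e^{\theta\mathcal N-\theta^2/2}\bigr)_+=\erf(\theta/\sqrt8),
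\end{equation}
where $\mathcal N$ is a standard Gaussian variable.

\medskip
{\it Step 5. The second assertion.}
We can write $g^\Kcal=\tilde g\circ H$, where $\tilde g$ is the density of $H(\xi)$ with respect to the law of $H(\zeta)$. We claim that $\tilde g$ is nondecreasing in each coordinate on $\Bcal_1$. Let $H(\sigma)\in\Bcal_1$ and $0<a,b<K$. All entries of the table of $\sigma$ are positive, so there are $k\in B_b$ and $l\in B_{b+1}$ with $\sigma(k)\in B_{a+1}$ and $\sigma(l)\in B_a$. Passing to $\sigma\circ(k\ l)$ raises $H_{ab}$ by one and changes no other coordinate of $H$. It does not decrease $g^\Kcal$, by Lemma~\ref{lem:shuffle}(a). This proves the claim.

By \eqref{eq:shift}, with probability $1-o(1)$ the arrays $H(\xi)$ and $H(\zeta)+z$ lie in the box $\Bcal_1$, and $H(\xi)\le H(\zeta)+z$ in every coordinate. With $U=\{\tilde g>1\}$ we get
\begin{align*}
\tfrac12\|g^\Kcal-1\|_1&=\PP(H(\xi)\in U)-\PP(H(\zeta)\in U)\\
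&\le\PP(H(\zeta)+z\in U)-\PP(H(\zeta)\in U)+o(1),
\end{align*}
and \eqref{eq:tvshift} completes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}(ii)}
Put $t=t_n(s)$, $\theta=e^{-s}$ and $\mathsf G(s)=\erf(e^{-s}/\sqrt8)$.

\medskip
{\it Step 1. The collision word is good.}
Let $\varphi\in L^2(\nu;V)$ be an eigenfunction for $\lambda$ with $\|\varphi\|=1$, and set
\[
m_{ab}=e^{-\lambda t}\langle u_a,\bar\varphi\rangle\langle u_b,\bar\varphi\rangle.
\]
As $e^{-\lambda t}=\theta/\sqrt n$, we have $|m|_\infty\le\theta\sqrt n$ and $(m,m)_*=\theta^2|\Pi\bar\varphi|^4$, where $\Pi$ averages a vector over each block. By \eqref{eq:convex}, $1-\lambda\le|\bar\varphi|^2\le1$. By \eqref{eq:res}, $|\bar\varphi-\Pi\bar\varphi|^2\le Cn\lambda/K\to0$. Hence \eqref{eq:m} holds.

By Proposition~\ref{prop:second}, there is $\delta\in(0,\frac1{200}]$ such that, for large $n$,
\[
|\E\langle u_a,M_tu_b\rangle-m_{ab}|\le ne^{-\lambda't}\le n^{1/2-2\delta}.
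\]
Split the collision word of $[0,t]$ at time $t/2$, repeating one letter if necessary. By \eqref{eq:osc} and stationarity, the oscillations in the definition of a good word have mean $O(n^{-1/4})$. Markov's inequality, Proposition~\ref{prop:avg} and a union bound over $a,b$ show that the word is good with probability $1-o(1)$.

\medskip
{\it Step 2. The lower bound.}
For the process started at $(\sigma,y)$, use the test set $\sigma\Acal\times W$, which does not depend on the path of $Y$. By Propositions~\ref{prop:rep} and~\ref{prop:table},
\begin{equation}\label{eq:lower}
\int d_n(x,t)\,\mu(dx)\ge\PP(\xi_t\in\Acal)-\varpi(\Acal)=\mathsf G(s)+o(1).
\end{equation}

{\it Step 3. The upper bound.}
Let $t'=n/\log n$. In the collision word of $[0,t+2t']$, delete the letters of $\Kcal$ that come from the first and the last $t'$ units of time. Let $g_*$ and $M_*$ be the density and matrix of the resulting word. By the Markov property,
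\[
\E M_*v=\overline{Q^\Kcal_{t'}Q_tQ^\Kcal_{t'}v},
\]
so $\E M_*$ is symmetric. For $k\notin\Kcal$ we have $\mathbf e_{k+1}-\mathbf e_k\in V_\Kcal$. Lemma~\ref{lem:shuffle}(c) and \eqref{eq:decay} with $b=2n/K$ therefore give
\[
\E\|g_*-g_*^\Kcal\|_1\le Cn^{9/2}\exp(-c\log^2n)\to0.
\]
The shuffles of the first and last periods take values in $G_\Kcal$. Hence $g_*^\Kcal$ is the two-sided average of the density of the middle period. By Step 1 and stationarity, the word of that period is good with probability $1-o(1)$. Lemma~\ref{lem:shuffle}(b) and Proposition~\ref{prop:table} yield
\[
\E\bigl(\tfrac12\|g_{t+2t'}-1\|_1-\mathsf G(s)\bigr)_+\to0.
\]
Apply this with $s-\eps$ in place of $s$. Since $\lambda t'\to0$, we have $t_n(s-\eps)+2t'\le t_n(s)$ for large $n$. The quantity $\|g_r-1\|_1$ is nonincreasing in $r$, and $\mathsf G$ is continuous. So the last display also holds with $g_t$ in place of $g_{t+2t'}$.

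By Proposition~\ref{prop:rep}, for almost every $x=(\sigma,y)$,
\[
d_n(x,t)\le\tfrac12\E_y\|g_t-1\|_1+\|S_t(y,\cdot)-\nu\|_{\rm TV}.
\]
With \eqref{eq:Ymix} and Jensen's inequality, this gives $\int(d_n(x,t)-\mathsf G(s))_+\,\mu(dx)\to0$. Together with \eqref{eq:lower}, it proves the first limit in (ii).

\medskip
{\it Step 4. The worst starting point.}
We have $\mu(|x|\le R_n)\ge1-N_\beta/n^2\ge\frac13$. By the first limit, the essential supremum is at least $\mathsf G(s)-o(1)$.

For the reverse inequality, put $t''=2\log R_n$, so that $\lambda t''\to0$. The function $d_n(\cdot,r)$ is invariant under permutations of the coordinates, and can be regarded as a function on $W$. By the Markov property at time $t''$ and \eqref{eq:Ymix}, for almost every $x$ with $|x|\le R_n$,
\[
d_n(x,t)\le\int d_n(x',t-t'')\,\mu(dx')+\frac{R_n+n}{\sqrt{R_n^4-1}}.
\]
For each $\eps>0$ we have $t-t''\ge t_n(s-\eps)$ for large $n$. So the right side is at most $\mathsf G(s-\eps)+o(1)$. Let $\eps\to0$.\qed

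\begin{remark}
The time $n\log n$ is due to the labels alone. If the initial law has a symmetric density, then by Proposition~\ref{prop:rep} the permutation is uniform and independent of $Y$ at all times. If this law is also supported in $\{|x|\le n\}$, then \eqref{eq:Ymix} gives mixing in time $O(\log n)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} expresses the cutoff time through $\lambda_n$, and determines $\lambda_n$ up to a factor depending on $\beta$. We have not proved that $n\lambda_n$ converges, and we make no claim when $\beta$ varies with $n$.
\end{remark}

\end{document}
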